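# The width of the Branch-and-Prune tree on random molecular backbones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A molecular backbone can be reconstructed from inter-atomic distances by a binary tree search called Branch-and-Prune. Liberti, Lavor, Masson and Mucherino gave conditions under which the tree has polynomial width. We determine how far such conditions can reach on random backbones. The backbones have equal bond lengths, equal bond angles and no excluded volume. Their torsion angles are independent, with a common density whose support contains the trans angle, and all distances up to a fixed cutoff are known exactly. At or above an explicit critical cutoff the width is 2. Below it, the width on $n$ atoms is $2^{n^{\alpha+o(1)}}$ with probability tending to 1, where $\alpha=1-\xi/2\approx0.71$ and $\xi$ is the intersection exponent of three-dimensional Brownian motion. The same growth holds for a search with random branching order that stops at the first solution, and for the Symmetry-Based Build-Up algorithm under its best edge order.

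## 1 Introduction

This paper concerns the following problem [5].

> **Discretizable Molecular Distance Geometry Problem (DMDGP).** The input is a graph $G=(V,E)$ on $V=[n]$ with positive edge weights $d$, and valid positions for the first three vertices. Every pair $\{u,v\}$ with $1\le v-u\le3$ is an edge, and the weights on three consecutive vertices satisfy the strict triangle inequalities. Extend the given positions to $x:V\to\mathbb R^3$ with $\|x_u-x_v\|=d_{uv}$ for all $\{u,v\}\in E$.

Edges with $v-u\le3$ are *discretization edges*, and the others are *pruning edges*. The discretization edges leave at most two positions for each vertex once its predecessors are placed. The Branch-and-Prune (BP) algorithm branches on these positions and discards those that violate a pruning edge.

The DMDGP is **NP**-hard [5], yet BP is fast on proteins. To explain this, Liberti, Lavor, Masson and Mucherino [9, Props. 4.7–4.9] gave conditions on the pruning edges under which the BP tree has constant or linear width. Souza, da Rocha and Lavor [13] give a related width bound. The Symmetry-Based Build-Up (SBBU) algorithm [3] avoids much of the tree by treating the pruning edges one at a time, and its best edge order can now be computed in polynomial time [12, 14].

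The exponential examples known to us are specially constructed, for instance with $\{1,n\}$ as the only pruning edge [3]. One might therefore hope that weaker conditions than those of [9], or a good edge order, give polynomial time on a typical backbone. We test this on the following model, which resembles Lavor's instance generator [4] but has a continuous torsion law.

> **Random backbone.** Fix a bond angle $\theta\in(0,\pi)$, a cutoff $\rho>0$ and a law $\mu$ on the circle. Assume that $\mu$ has a density and gives positive mass to every neighbourhood of the trans angle $\pi$. The points $x_v$ form a chain with bond lengths 1 and bond angles $\theta$. The torsion angles $t_v$ of $(x_{v-3},\dots,x_v)$ are independent with law $\mu$. Two points are *in contact* if their distance is at most $\rho$. The instance on $[n]$ has the discretization edges, a pruning edge for each pair in contact with $v-u\ge4$, and weights $d_{uv}=\|x_u-x_v\|$.

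Our main result is Theorem 4.4. Put $\rho_c=4\sin(\theta/2)$. For $\rho\ge\rho_c$ the instance is a trilateration graph, a known easy case [5], and the width is 2. For every fixed $\rho<\rho_c$ the width is $2^{n^{\alpha+o(1)}}$ with probability tending to 1, where
$$\alpha=1-\xi/2 .$$
Here $\xi$ is the Brownian intersection exponent in $\mathbb R^3$, defined in Sect. 3.2. It is known that $1/2<\xi<1$, and simulations give $\xi\approx0.58$ (see [8, Sect. 1]). Hence $1/2<\alpha<3/4$. Below the critical cutoff, every condition that implies polynomial width thus fails on almost all long random backbones. Stopping at the first solution with a random branching order, or using SBBU with an optimal edge order, does not even lower the exponent $\alpha$. These bounds use no complexity assumption. They concern BP and SBBU, not arbitrary algorithms.

The proof starts from the observation that the BP tree branches at the cut points of the thickened chain. Lawler studied cut points of simple random walk and of Brownian motion [6, 7]. Burdzy and Lawler [1] showed that the two have the same intersection exponent, and Cranston and Mountford [2] extended this to other lattice walks. Our steps are dependent and off-lattice, so we prove the version that we need, following their idea of comparing the two processes scale by scale. Counting cut points is not enough for the bounds on finding one solution, because a branching that is never pruned need not cost anything. We therefore show that many branchings are all pruned by exactly the same edges.

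Sect. 2 expresses the cost of the algorithms in terms of the pruning edges. Sect. 3 estimates the probability that the two halves of a chain have no contact. Sect. 4 proves the main result.

## 2 The BP algorithm

A node at level $v$ of the BP tree is an embedding of the subgraph induced by $[v]$ that extends the three given positions. Its children are its extensions to $[v+1]$, and BP explores the tree depth first. Let $W$ be the largest number of nodes on one level, and let $X$ be the set of nodes at level $n$. Let $T_1$ be the number of nodes visited if BP stops at the first element of $X$, and independent fair coins decide which of two children is visited first.

The weight $d_{v-3,v}$ determines $\cos t_v$. With probability 1, the embeddings of the discretization edges therefore correspond bijectively to sign vectors $s=(s_4,\dots,s_n)$: the embedding $x(s)$ has torsion angles $s_vt_v$. Following [14], we call $\sigma_w=s_{w-1}s_w$ the *link* at $w\ge5$. A pruning edge $\{u,v\}$, with $u<v$, *covers* $w$ if $u+4\le w\le v$.

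The next lemma is known for generic weights ([10], [9, Thm. 4.1]). We prove it here because our bond lengths and angles are not generic.

**Lemma 2.1.** *With probability 1, for every $s$ and every pruning edge, $x(s)$ satisfies the edge if and only if $\sigma_w=1$ for all $w$ covered by it.*

*Proof.* The squared distance between $x_u$ and $x_v$ is a trigonometric polynomial $f(t_{u+3},\dots,t_v)$. Negating all its arguments corresponds to a reflection and leaves it unchanged. This proves sufficiency.

Suppose that $\sigma_w=-1$ for some $w\in[u+4,v]$. It is enough to show that $f(st)-f(t)$ is not identically zero, since its zero set is then null and there are finitely many $u,v,s$. We may assume $s_{w-1}=1$ and $s_w=-1$. Take $t_{w-1}=t_w=\pi/2$ and all other torsion angles equal to $\pi$. Passing from $t$ to $st$ then reflects $x_w,\dots,x_v$ in the plane $\Pi$ through $x_{w-3},x_{w-2},x_{w-1}$.

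The points $x_{w-2},\dots,x_v$ form a planar zigzag, whose plane meets $\Pi$ in the line of its first bond. A zigzag never returns to that line, so $x_v\notin\Pi$. Likewise $x_u\notin\Pi$. Hence the reflection changes $\|x_u-x_v\|$. ∎

From now on we assume the conclusion of Lemma 2.1. A vertex $w$ is *free in* an interval $I=[a,b]$ if $a+4\le w\le b$ and no pruning edge with both ends in $I$ covers $w$. Let $N(I)$ be the number of such vertices. The tree has $2^{1+N([1,v])}$ nodes at level $v\ge4$, so
$$\log_2W=1+\max_{v\le n}N([1,v]),\qquad \log_2|X|=1+N([1,n]).\tag{1}$$

Call a set $S$ of vertices a *bundle* if some pruning edge covers all of $S$, and every pruning edge covers either all of $S$ or none of it.

The SBBU algorithm processes the pruning edges in a chosen order. For an edge $e$, it tries all values of the $k_e$ links that are covered by $e$ and by no earlier edge. Let $T_{\rm S}$ be the minimum of $\sum_e2^{k_e}$ over all orders. The trilateration count minimized in [14] lies between $T_{\rm S}$ and $nT_{\rm S}$.

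**Lemma 2.2.** *We have $T_1\le nW$ and $T_{\rm S}\le n^2W$. If there is a bundle of size $b\ge2$, then $W\ge2^b$ and $T_{\rm S}\ge2^b$. In that case also $T_1\ge2^{b/2-1}$ with probability at least $1-2^{-\lfloor b/2\rfloor}$ over the coins.*

*Proof.* The bound $T_1\le nW$ is clear. Order the pruning edges by their larger end. A vertex first covered by $e=\{u,v\}$ is either $v$ or free in $[1,v-1]$. Hence $2^{k_e}\le W$ and $T_{\rm S}\le n^2W$.

Let $w_1<\dots<w_b$ form a bundle. In any order, the first edge covering it has $k_e\ge b$, so $T_{\rm S}\ge2^b$. Every edge covering it ends at $w_b$ or later. Thus $w_1,\dots,w_{b-1}$ are free in $[1,w_b-1]$, and $W\ge2^b$ by (1).

Call a node *extendable* if it has a descendant in $X$. The stopped search visits exactly one extendable node at each level. For $i<b$, the one at level $w_i-1$ has two children. The child with $\sigma_{w_i}=-1$ is not extendable. It has at least $2^{b-i-1}$ descendants at level $w_b-1$, obtained by choosing the links at $w_{i+1},\dots,w_{b-1}$ freely and setting the other new links to 1. If this child is visited first, all these nodes are visited. The probability that this happens for no $i\le b/2$ is $2^{-\lfloor b/2\rfloor}$. ∎

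## 3 Non-contact probabilities

Positive constants $c,C$ may depend on $\theta,\mu,\rho$ and may change from line to line. We extend the backbone to all indices in $\mathbb Z$.

### 3.1 Basic estimates

Fix a reference triple of consecutive atoms whose last point is the origin. Let $h(t)$ be the orientation-preserving isometry that advances this triple by one atom with torsion angle $t$. A *chain* is a sequence
$$Y_k=Fh_1\cdots h_k(0),\qquad k\ge0,$$
where the *frame* $F$ is an orientation-preserving isometry and the $h_i$ are independent copies of $h(t)$ with $t\sim\mu$. Conditionally on its past at a stopping time, a chain continues as a chain. The backbone is a chain in either direction, because reversing four points preserves their torsion angle.

**Lemma 3.1.** *Let $Y$ be a chain with $Y_0=0$. The following hold uniformly in the frame.*

*(i) $\mathbb P(\max_{k\le m}\|Y_k\|\ge\lambda\sqrt m)\le Ce^{-c\lambda^2}$ for all $\lambda>0$ and $m\ge1$.*

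*(ii) As $r\to\infty$, the process $s\mapsto Y_{\lfloor r^2s\rfloor}/r$ converges in law to a positive multiple of standard Brownian motion.*

*(iii) $\mathbb P(\|Y_m-y\|\le\rho)\le Cm^{-3/2}e^{-c\|y\|^2/m}$ for all $y$ and $m\ge1$. For each $L$, this probability is at least $c_Lm^{-3/2}$ when $\|y\|\le L\sqrt m$ and $m$ is large.*

*Proof.* We use the following case of a local limit theorem of Lindenstrauss and Varjú [11, Cor. 1.2]. Let $h_i$ be independent, identically distributed, orientation-preserving isometries of $\mathbb R^3$, with bounded translation parts and no almost surely fixed point. Assume a spectral gap: some power of the averaging operator of their rotation parts has norm less than 1 on the mean-zero functions in $L^2(SO(3))$. Then there are $\kappa_1,\kappa_2>0$ and $y_0\in\mathbb R^3$ such that, uniformly in $y$ and $z$,
$$\mathbb P(\|h_1\cdots h_m(z)-y\|\le\rho)=\kappa_1m^{-3/2}e^{-\kappa_2\|y-y_0\|^2/m}+O(m^{-2}+\|z\|^2m^{-5/2}).\tag{2}$$

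We check the hypotheses. A fixed point would confine the chain to a ball, whereas the chain stays close to an arbitrarily long zigzag with positive probability. The derivatives of the rotation part of $h_1h_2h_3$ in its three torsion angles are infinitesimal rotations about three consecutive bonds. These are linearly independent unless the middle angle is $0$ or $\pi$. So this rotation part has a density on $SO(3)$. On a compact connected group, convolution with a density has norm less than 1 on mean-zero functions, which gives the gap.

By the gap, the affine map $z\mapsto\mathbb Eh_1(z)$ has a fixed point $z_0$. Then $Fh_1\cdots h_k(z_0)$ is a martingale with bounded increments, at distance $\|z_0\|$ from $Y_k$. Azuma's inequality gives (i). The conditional covariances of the increments are the conjugates of one nonzero matrix by the rotation parts of the successive frames. By the gap, their averages converge in probability to a positive multiple of the identity. The martingale invariance principle gives (ii).

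The lower bound in (iii) follows from (2). For the upper bound we may assume that $F$ is the identity, $m\ge2$ and $\|y\|\ge4\rho$. Split $h_1\cdots h_m$ into halves $F'F''$. On the event in question, $\|F'(0)\|$ or $\|F''(0)\|$ is at least $\|y\|/4$. In the first case, condition on $F'$ and apply (2) to $F''$, which gives $Cm^{-3/2}$. In the second case, condition on $z=F''(0)$ and apply (2) to $F'$, which gives $Cm^{-3/2}(1+\|z\|^2/m)$. Integrating these bounds with (i) proves (iii). ∎

From (iii) we get, for $r\ge1$,
$$\sum_{m\ge0}\mathbb P(\|Y_m-y\|\le\rho)\le\frac C{1+\|y\|},\qquad \mathbb P(\|Y_m\|\le r)\le Cr^3m^{-3/2}.\tag{3}$$
The *energy* of a finite family of points $(p_i)$ is $\sum_{i,j}(1+\|p_i-p_j\|)^{-1}$. By (3), $\mathbb E(1+\|Y_m\|)^{-1}\le Cm^{-1/2}$. Hence
$$m\text{ consecutive points of a chain have expected energy at most }Cm^{3/2}.\tag{4}$$

**Lemma 3.2.** *For each $L\ge1$ there is $c_L>0$ with the following property for large $m$. Let $Y$ be a chain. Let $(p_i)$ be a fixed family of at least $m/L$ points, all within $L\sqrt m$ of $Y_0$, with energy at most $Lm^{3/2}$. Then, with probability at least $c_L$, some $Y_k$ with $m\le k\le2m$ is in contact with some $p_i$.*

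*Proof.* Let $Z$ count these contacts $(k,i)$, and let constants depend on $L$. Lemma 3.1(iii) gives $\mathbb EZ\ge c\sqrt m$. The Markov property at the earlier of two contacts, together with (3), gives
$$\mathbb EZ^2\le Cm^{-1/2}\sum_{i,j}(1+\|p_i-p_j\|)^{-1}\le Cm .$$
Now use $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

### 3.2 The lower bound

A path is *stopped at radius $R$* at its first point of norm at least $R$. Let $B,B'$ be independent Brownian motions in $\mathbb R^3$ stopped at radius $R$. Let $p(R)$ be the supremum, over starting points in the closed unit ball, of the probability that their paths are disjoint. Write $\varphi(z)$ for the first coordinate of $z$.

We use three results from Lawler and Vermesi [8], for large $R$. The first defines $\xi$.

- **(B1)** [8, Prop. 2.8] $R^{-\xi}\le p(R)\le CR^{-\xi}$.
- **(B2)** [8, Prop. 3.10] Let $B,B'$ start at unit vectors $a,a'$ with $\|a-a'\|\ge0.01$. With probability at least $cp(R)$ the following all hold. The paths are disjoint. Every point $z$ of $B$ with $\|z\|<e$ has $\|z\|\ge e^{-0.01}$ and $\big\|z/\|z\|-a\big\|\le0.01$. The same is true of $B'$ and $a'$.
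- **(B3)** [8, Lemma 3.2] Condition on the paths up to radius $R/e$. The probability that the whole paths are disjoint and *separated* is at least $c$ times the probability that they are disjoint. Here separated means that both $B$ and $-B'$ have $\varphi>0$ after first reaching radius $e^{-1/2}R$, and end at a point with $\varphi\ge e^{-1/16}R$.

Call a pair of paths $(B,B')$ *regular* if both $B$ and $-B'$

- **(R1)** lie in $\{\varphi>-0.7R\}$ and end in $\{\varphi>0.9R\}$, and
- **(R2)** have $\varphi>0.8$ at all their points of norm at most 2.

**Lemma 3.3.** *There is $c_1>0$ such that, for all large $R$ and all unit starting vectors with $\varphi(a)\ge0.9$ and $\varphi(a')\le-0.9$, the pair $(B,B')$ is disjoint and regular with probability at least $c_1R^{-\xi}$.*

*Proof.* By (B1) and (B2), with probability at least $cR^{-\xi}$ the paths are disjoint and their parts up to radius $R/e$ satisfy (R2). By (B3), requiring (R1) as well loses only a constant factor. If (R2) then fails for the whole paths, one of them returns from radius $R/e$ to radius 2. The probability of such a return together with disjointness up to radius $R/e$ is at most $p(R/e)\cdot4e/R=O(R^{-\xi-1})$. ∎

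Fix a vertex $w$. Its *arms* are $(x_w,x_{w+1},\dots)$ and $(x_{w-4},x_{w-5},\dots)$. Given $x_{w-4},\dots,x_w$, they are independent chains. The pruning edges covering $w$ are exactly the contacts between the arms with both indices in $[n]$. Put the origin at $x_{w-2}$ and the first axis along $x_{w-1}-x_{w-3}$. Let $Q(r)$ be the probability that the arms, stopped at radius $r$, have no contact.

**Proposition 3.4.** *If $\rho<\rho_c$, then $Q(r)\ge r^{-\xi-o(1)}$.*

*Proof.* Fix a large $R$. Let $\mathcal A_r$ be the event that the arms stopped at radius $r$ have no contact, and that the forward arm and the negative of the backward arm both lie in $\{\varphi>-0.7r\}$ and end in $\{\varphi>0.9r\}$.

Condition on a configuration in $\mathcal A_r$ and continue both arms to radius $Rr$. We claim that for $r\ge r_0(R)$, with probability at least $\frac12c_1R^{-\xi}$, the two continuations have no contact and are regular after division by $r$. Otherwise, take a sequence of counterexamples with $r\to\infty$ whose rescaled starting points converge. By Lemma 3.1(ii), the rescaled stopped paths and their endpoints converge in law to those of $B,B'$. Regularity is an open condition, disjoint compact paths are at positive distance, and $\rho/r\to0$. This contradicts Lemma 3.3.

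Such continuations give $\mathcal A_{Rr}$. Indeed, the old part of the backward arm lies in $\{\|z\|\le r+1,\ \varphi<0.7r\}$. The new part of the forward arm lies in $\{\|z\|>2r\}\cup\{\varphi>0.8r\}$. For large $r$ these sets are more than $\rho$ apart. The same holds with the arms exchanged.

It remains to start the induction. If all torsion angles equal $\pi$, then $\varphi(x_v)=(v-w+2)\sin(\theta/2)$ and every atom is within distance 1 of the axis. The arms are then at distance at least $4\sin(\theta/2)>\rho$. So, for large $r_0$, the event $\mathcal A_{r_0}$ holds whenever finitely many torsion angles are close enough to $\pi$. Hence $\mathbb P(\mathcal A_{r_0})>0$, and
$$Q(R^ir_0)\ge\mathbb P(\mathcal A_{r_0})\big(\tfrac12c_1R^{-\xi}\big)^i\qquad(i\ge0).$$
Since $Q$ is nonincreasing, $\liminf\log Q(r)/\log r\ge-\xi+\log(c_1/2)/\log R$. Let $R\to\infty$. ∎

### 3.3 The upper bound

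The invariance principle only shows that two chains come close on the scale $r$. We must show that they then make an actual contact.

**Lemma 3.5.** *Fix $R>1$. Let $Y,Y'$ be independent chains that start in the ball of radius $r+1$. For large $r$, uniformly in the frames, the probability that they have no contact when stopped at radius $2Rr$ is at most $2p(R)$.*

*Proof.* *Good scales.* For an index $k$ and a large integer $j$, let $\tau$ be the first index after $k$ with $\|Y'_\tau-Y'_k\|\ge2^j$. Call $j$ *good at $k$* if the $\lfloor\delta4^j\rfloor$ points of $Y'$ from index $\tau$ on stay within $2^{j-2}$ of $Y'_\tau$ and have energy at most $8^j$. Given the past at $\tau$, this fails with probability at most $Ce^{-c/\delta}+C\delta^{3/2}$, by Lemma 3.1(i) and (4). Fix $\delta$ so that this is at most $1/100$.

Whether $j$ is good is decided by the time $Y'$ reaches distance $2^{j+1}$ from $Y'_k$. Therefore $J$ given consecutive large scales all fail at $k$ with probability at most $100^{-J}$.

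Apply Lemma 3.2 with $m=4^j$, and Lemma 3.1(i). They give constants $c_2>0$ and $A\ge1$ with the following property. If $j$ is good at $k$, an independent chain started within $2^{j+1}$ of $Y'_k$ makes contact with one of the points above, before moving a distance $A2^j$, with probability at least $c_2$.

*Uniformity along $Y'$.* Fix $H\ge1$ and $\lambda=2^{-J}$. Call the multiples of $\lceil\lambda^5r^2\rceil$ in $[0,Hr^2]$ grid indices. Let $\mathcal G_\lambda$ be the event that, at each grid index, some $j$ with $\lambda^2r\le2^j\le\lambda r$ is good, and $Y'$ moves less than $\lambda^2r$ during the next $\lceil\lambda^5r^2\rceil$ steps. For large $r$, this event fails with probability at most
$$(32^JH+1)\big(100^{-J}+Ce^{-c2^J}\big),$$
which tends to 0 as $J\to\infty$.

On $\mathcal G_\lambda$, the following holds for every $k\le Hr^2$, by using the last grid index not after $k$.

> $(*)$ A chain started within $\lambda^2r$ of $Y'_k$ makes contact with $Y'$, before moving a distance $A\lambda r$, with probability at least $c_2$. The point of $Y'$ involved precedes the first exit of $Y'$, after index $k$, from the ball of radius $3\lambda r$ about $Y'_k$.

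*Repeated attempts.* Put $\eta=p(R)/4$. Choose $H$ so that the two limiting Brownian motions both reach radius $R$ before time $H-1$ with probability at least $1-\eta$. Choose $\ell$ with $(1-c_2)^\ell\le\eta$. Then choose powers of two $\lambda_\ell>\dots>\lambda_1$ so small that
$$(A+3)\lambda_\ell<\tfrac12,\qquad(A+2)\lambda_i\le\lambda_{i+1}^2,$$
and that, for large $r$, all the events $\mathcal G_{\lambda_i}$ hold together with probability at least $1-\eta$.

By Lemma 3.1(ii) and compactness of the unit ball, the following has probability at least $1-p(R)-2\eta$ for large $r$: some point of $Y$ lies within $\lambda_1^2r$ of some $Y'_k$ with $k\le Hr^2$, and neither chain has reached radius $3Rr/2$ up to these points.

Condition on $Y'$, assume all the $\mathcal G_{\lambda_i}$, and stop $Y$ at the first such point. Now make $\ell$ successive attempts, the $i$-th lasting until $Y$ has moved a distance $A\lambda_ir$. By the choice of the $\lambda_i$, the $i$-th attempt starts within $\lambda_i^2r$ of $Y'_k$. By $(*)$ it produces a contact with conditional probability at least $c_2$. Both chains remain within $r/2$ of $Y'_k$ until this contact, so it occurs before they are stopped. The probability of no contact is thus at most $p(R)+4\eta=2p(R)$. ∎

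Let $q(m)$ be the probability that the first $m+1$ points of one arm have no contact with the first $m+1$ points of the other.

**Theorem 3.6.** *If $\rho<\rho_c$, then $q(m)=m^{-\xi/2+o(1)}$.*

*Proof.* Lemma 3.5 and the Markov property give $Q((2R)^ir_0)\le(2p(R))^i$ for large $r_0$. Using (B1) and letting $R\to\infty$, we get $Q(r)\le r^{-\xi+o(1)}$. Proposition 3.4 gives the matching lower bound.

Fix a small $\varepsilon>0$. By Lemma 3.1(i), an arm reaches radius $m^{1/2+\varepsilon}$ within $m$ steps with probability at most $C\exp(-cm^{2\varepsilon})$. By Lemma 3.1(ii), for large $r$ a chain moves more than $2r$ in $\lceil r^2\rceil$ steps with probability at least $c$. So the same bound holds for the probability that an arm fails to reach radius $m^{1/2-\varepsilon}$ within $m$ steps. Up to these errors, $Q(m^{1/2+\varepsilon})\le q(m)\le Q(m^{1/2-\varepsilon})$. Let $\varepsilon\to0$. ∎

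## 4 BP search trees with superpolynomial width

We write *whp* for "with probability tending to 1 as $n\to\infty$". In Sects. 4.1 and 4.2 we assume $0<\rho<\rho_c$.

### 4.1 The number of free vertices

**Lemma 4.1.** *We have $\mathbb EN([1,m])=m^{\alpha+o(1)}$, and $\|N([1,m])\|_{L^p}\le m^{\alpha+o(1)}$ for each fixed $p\ge2$. For each $\eta>0$, whp every nonempty interval $I\subseteq[n]$ satisfies $N(I)+4\le|I|^\alpha n^\eta$.*

*Proof.* The first claim follows from Theorem 3.6 and
$$(m-4)\,q(m)\le\mathbb EN([1,m])\le\sum_{w=5}^mq(\min\{w-5,m-w\}).$$

Split an interval into two consecutive intervals. A vertex that is free in the whole is free in its own part, unless it is among the first four vertices of the second part. Hence $N+4$ is subadditive. Its values on disjoint intervals are independent, since they depend on disjoint sets of torsion angles. Put $U_m=N([1,m])+4$. The Marcinkiewicz–Zygmund inequality gives
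$$\|U_{km}\|_{L^p}\le k\,\mathbb EU_m+C_p\sqrt k\,\|U_m\|_{L^p}.$$

Fix $\beta>\alpha$. As $\beta>1/2$, we can fix $k\ge2$ with $C_p\sqrt k\le k^\beta/2$. The numbers $u_j=k^{-j\beta}\|U_{k^j}\|_{L^p}$ then satisfy $u_{j+1}\le O(1)+u_j/2$, so they are bounded. Splitting a general $m$ according to its base-$k$ expansion gives $\|U_m\|_{L^p}=O(m^\beta)$.

For the last claim, take $\beta=\alpha+\eta/2$ and $p>4/\eta$, and apply Markov's inequality to each of the at most $n^2$ intervals. ∎

### 4.2 Large bundles

**Lemma 4.2.** *Whp some pruning edge $\{u,v\}$ has $v-u\ge\lfloor n/\log n\rfloor$.*

*Proof.* Put $m=\lfloor n/\log n\rfloor$ and consider $3m$ consecutive atoms. For a large constant $L$, Lemma 3.1(i) and (4) show that, with probability at least $1/2$, the first $m$ atoms lie within $L\sqrt m$ of the $m$-th and have energy at most $Lm^{3/2}$. By Lemma 3.2, the interval therefore contains a suitable edge with probability at least $c$. There are $\lfloor n/(3m)\rfloor\to\infty$ disjoint such intervals, and they are independent. ∎

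**Proposition 4.3.** *For every $\varepsilon>0$, whp there is a bundle of size at least $n^{\alpha-\varepsilon}$.*

*Proof.* Fix $0<\gamma<\min\{\varepsilon/3,1/4\}$ and $0<\eta<\gamma(\alpha-\frac12)/3$. The second choice is possible because $\xi<1$. Put
$$m=\lfloor n^{1-2\gamma}\rfloor,\qquad k=\lceil n^\gamma\rceil,\qquad M=km,\qquad g=\Big\lfloor\frac n{3M\log n}\Big\rfloor=n^{\gamma-o(1)}.$$
Divide the positive integers into *cells* of $m$ consecutive vertices, *blocks* of $k$ consecutive cells, and *groups* of $g$ consecutive blocks. We consider only cells that meet $[n]$, and blocks and groups contained in $[n]$. *Mark* a vertex if it is free in its block. Call a cell of a block *exposed* if one of its atoms is in contact with an atom of $[n]$ outside that block.

*Marked vertices are plentiful.* The number of marked vertices in a group is a sum of $g$ independent copies of $N([1,M])$. By Lemma 4.1 and Chebyshev's inequality, it falls below half its mean with probability at most $n^{o(1)}/g$. There are $O(\log n)$ groups. So whp each group has at least
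$$gM^\alpha n^{-\eta}\tag{5}$$
marked vertices.

*Exposed cells hold few of them.* By Lemma 3.1(i), whp all cells have diameter at most $D=\sqrt m\log n$. On this event, two cells can be in contact only if their first atoms are within $2D+\rho$. If the positions of the cells differ by $j\ge1$, then by (3) this has probability at most $Cj^{-3/2}\log^3n$. Summing over $j$, the probability that the diameter bound holds and the $i$-th cell of a block is exposed is at most
$$C\big(i^{-1/2}+(k+1-i)^{-1/2}\big)\log^3n .$$
Sum over $i$ and over the blocks, and apply Markov's inequality. Whp the number of exposed cells is at most $(n/M)\sqrt k\log^4n\le g\sqrt k\,n^\eta$.

A cell $I$ contains at most $N(I)+4$ marked vertices. By Lemma 4.1, whp this is at most $m^\alpha n^\eta$ for every cell of every block. The exposed cells therefore contain at most
$$g\sqrt k\,m^\alpha n^{2\eta}=gM^\alpha\,k^{1/2-\alpha}n^{2\eta}$$
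marked vertices in total. By the choice of $\eta$, this is less than half of (5) for large $n$.

*The bundle.* By Lemma 4.2, whp some whole group lies between the ends of a pruning edge $e_0$. This group has $gk$ cells. So one of its unexposed cells, say $[a,b]$, contains at least $M^\alpha n^{-\eta}/(2k)$ marked vertices. Let $S$ be the set of marked vertices in $[a+4,b]$. For large $n$ we have $|S|\ge n^{\alpha-3\gamma}\ge n^{\alpha-\varepsilon}$, and $e_0$ covers $S$.

Let $\{u,v\}$ be any pruning edge covering some $w\in S$. Since $w$ is marked, one end of this edge lies outside the block. Since the cell is not exposed, the other end does not lie in the cell either. From $u<w\le v$ we conclude that $u<a$ and $v>b$. So the edge covers all of $S$, and $S$ is a bundle. ∎

### 4.3 Superpolynomial cases for BP and SBBU

**Theorem 4.4.** *Consider the random backbone of Sect. 1 with $\theta,\mu,\rho$ fixed and $n\ge4$. Let $\rho_c=4\sin(\theta/2)$ and $\alpha=1-\xi/2$.*

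*(a) If $\rho\ge\rho_c$, then $W=2$ with probability 1.*

*(b) If $0<\rho<\rho_c$, then for every $\varepsilon>0$, whp each of $W$, $T_1$ and $T_{\rm S}$ lies between $2^{n^{\alpha-\varepsilon}}$ and $2^{n^{\alpha+\varepsilon}}$. Moreover, $\mathbb E\log_2|X|=n^{\alpha+o(1)}$.*

*Proof.* (a) Atoms two bonds apart are at distance $2\sin(\theta/2)$, so $\|x_{w-4}-x_w\|\le\rho_c$. Hence $\{w-4,w\}$ is a pruning edge for every $w\ge5$, and no vertex is free in any interval. Apply (1).

(b) By (1) and Lemma 4.1, whp $\log_2W\le n^{\alpha+\varepsilon/2}$. By Proposition 4.3, whp there is a bundle of size at least $n^{\alpha-\varepsilon/2}$. Lemma 2.2 turns these two facts into the upper and lower bounds. The last claim follows from (1) and Lemma 4.1. ∎

### 4.4 Comparison with proteins

For bonds of length 1.526 Å and bond angles of 1.91 rad, the critical cutoff is about 4.98 Å. A cutoff of 4 Å falls under Theorem 4.4(b). The NMR range of 5 Å quoted in [9] falls just under Theorem 4.4(a). In that regime the bounded width comes from the local geometry alone, whatever the fold. Theorem 4.4(b) is asymptotic, and it does not say at which length the growth becomes visible for a given cutoff.

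Folded proteins are more compact than free chains. Confinement that acts only at the wall of a container does not restore polynomial width.

**Corollary 4.5.** *Let $0<\rho<\rho_c$ and $n\ge R^2$. Suppose that a backbone is grown by the rule of Sect. 1 until it first reaches distance $R$ from $x_1$, and is then continued with arbitrary torsion angles. For every $\varepsilon>0$, we have $W\ge2^{R^{2\alpha-\varepsilon}}$ with probability tending to 1 as $R\to\infty$.*

*Proof.* By Lemma 3.1(i), with probability tending to 1 the first $n_0=\lfloor R^2/\log R\rfloor$ atoms coincide with those of a random backbone. The first $n_0$ levels of the tree depend only on these atoms. Apply Theorem 4.4(b) to them. ∎

For $R$ of order $n^{1/3}$, the radius of a globule of constant density, this gives width at least $2^{n^{2\alpha/3-o(1)}}$, where $2\alpha/3>1/3$.

## 5 Conclusion

On the random backbones studied here, BP has polynomial width exactly when the cutoff guarantees every distance between atoms four bonds apart. For any smaller fixed cutoff, the logarithm of the width grows like $n^{1-\xi/2+o(1)}$, and no edge order gives SBBU a smaller exponent. An explanation of polynomial width on proteins below this cutoff must therefore use a feature that the model lacks. We have not treated chains with excluded volume or correlated torsion angles, nor algorithms that make other uses of the distances.
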